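# Estimation of a whole volatility surface from one diffusion path

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar diffusion with bounded drift and with coefficient $a(t,x)=\sigma^2(t,x)$, bounded above and away from zero, is observed at the times $i/n$ in $[0,1]$. The path occupies one level at each time. We study the estimation of $a$ at the other levels. Suppose that $a$ is bounded and holomorphic in $x$ on a symmetric simply connected domain containing a strip around the real axis, and has Hölder–Zygmund smoothness $\beta>0$ in $t$. We prove that the minimax rate in probability at a point $(t,x)$ with $t>0$ is $(\log n)^{-\kappa+o(1)}$, where $\kappa=G(x,X_t)/\log(1+1/(2\beta))$ and $G$ is the Green function of the domain. The rate is attained adaptively for $\beta$ in a bounded range. If the surface may depend on the past of the path, exactly half a derivative in time is lost. For deterministic surfaces that are only measurable in $t$ and obey Denjoy–Carleman bounds in $x$, consistent estimation is possible if and only if the bounds are quasi-analytic.

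*Keywords:* Minimax estimation; Adaptive estimation; Time-inhomogeneous diffusions; Local volatility; Green function; Quasi-analytic classes

## 1. Introduction and main results

### 1.1. Objectives

This paper asks how much of a diffusion coefficient $\sigma^2(t,x)$ can be learnt from one discretely observed path on a fixed time interval.

Hoffmann (1999) gave minimax and adaptive rates in two models: a coefficient $\sigma^2(x)$, estimated where the local time is positive, and a coefficient $\sigma^2(t)$. His work extended Florens-Zmirou (1993) and Genon-Catalot et al. (1992). Later results on the first model cover other sampling frequencies (Chorowski, 2018) and repeated paths (Ella-Mintsa, 2025). In both models the squared increments form a regression, whose design covers the set on which the function is estimated.

This fails when the coefficient depends on both variables. The design then lies on the graph of the path, a null set of the plane. Fan (2005, Section 2.1) points out that one trajectory does not carry enough information unless the model is restricted. He also reports that local estimation is already unreliable for $\sigma(t,x)=\theta_0(t)x^{\theta_1(t)}$, since the path is almost constant on a short window. For that reason Fan et al. (2003) pass to a constant $\theta_1$. Phillips et al. (2017) analyse a related degeneracy in cointegration. In finance, the whole surface is instead obtained from option prices (Dupire, 1994).

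We show that no parametric restriction is needed. One path determines a deterministic surface as soon as it is quasi-analytic in space, even if its dependence on time is merely measurable. Among Denjoy–Carleman classes this condition is also necessary (Section 3). For surfaces that are analytic in space and Hölder in time, we find the exact exponent of the minimax rate (Sections 1 and 2). We know of no earlier consistency result or minimax bound away from the graph for such classes.

The mechanism is as follows. Correlating a change in volatility with an increment of the path reveals a space derivative, as in the leverage estimators of Wang and Mykland (2014) and Aït-Sahalia et al. (2017). The operation can be repeated, in the spirit of Norris's lemma (Norris, 1986; Hairer and Pillai, 2013) and of Hörmander's theorem for coefficients measurable in time (Krylov, 2014). In our construction each repetition raises the effective sample size to the power $\rho=2\beta/(2\beta+1)$. About $\log\log n/\log(1/\rho)$ Taylor coefficients at $X_t$ are therefore available, and each of them reduces the error at $x$ by the factor $e^{-G(x,X_t)}$. We have to control a number of repetitions that grows with $n$, and to show that no other use of the data does better.

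### 1.2. Assumptions and construction of an estimator

(1) On a filtered space $(\mathcal F_t)$ carrying a Brownian motion $W$, let
$$X_t=x_0+\int_0^t b_s\,ds+\int_0^t\sqrt{a(s,X_s)}\,dW_s,\qquad 0\le t\le1. \tag{1}$$
We observe $\mathbf X=(X_{i/n},\ 0\le i\le n)$. The numbers $x_0$ and $L\ge2$ are fixed. The following assumption is in force throughout.

**Assumption A.** The drift $b$ is progressively measurable with $|b|\le L$, and $L^{-1}\le a\le L$ on $[0,1]\times\mathbb R$.

Fix a simply connected domain $\Omega\ne\mathbb C$, symmetric about $\mathbb R$, that contains a strip $\{|\operatorname{Im}z|<R\}$. For $y\in\mathbb R$, let $\varphi_y$ map $\Omega$ conformally onto the unit disc, with $\varphi_y(y)=0$ and $\varphi_y'(y)>0$. On $\mathbb R$ this map is real and $R^{-1}$-Lipschitz. The Green function is
$$G(x,y)=-\log|\varphi_y(x)|.$$
For the strip itself, $G(x,y)=\log\coth(\pi|x-y|/(4R))$.

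Fix an integer $r\ge2$, and write $\Delta_h^r$ for the difference of order $r$ and step $h$ in time. For $0<\alpha<r$, let $\mathcal H(\alpha)$ be the set of continuous functions $f$ on $[0,1]\times\Omega$ that are holomorphic in $z$, real for real $z$, and satisfy
$$|f(t,z)|\le L,\qquad |\Delta^r_hf(t,z)|\le Lh^\alpha\quad(0\le t\le t+rh\le1).$$
In time, this is a ball of the Besov space $B^\alpha_{\infty\infty}$. For $0<\beta<r-1/2$ we consider three classes of models (1).

* $\mathcal D(\beta)$: the surface $a$ is deterministic and belongs to $\mathcal H(\beta)$.
* $\mathcal R(\alpha)$: the surface is random, $a(t,z)$ is $\mathcal F_t$-measurable, and every realization belongs to $\mathcal H(\alpha)$. This allows *feedback* from the path to the surface.
* $\mathcal S(\beta)$: $a=a^{\rm d}+a^{\rm f}$, where $a^{\rm d}\in\mathcal H(\beta)$ is deterministic and $a^{\rm f}$ is adapted with realizations in $\mathcal H(\beta+1/2)$.

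The class $\mathcal S(\beta)$ contains $\mathcal D(\beta)$ and $\mathcal R(\beta+1/2)$, and it decreases as $\beta$ increases.

(2) We now define the estimator, for $n$ large. Put
$$\rho=\frac{2\beta}{2\beta+1},\qquad \beta_*=\beta\wedge\tfrac12,\qquad J=\lceil2\beta\rceil,\qquad \ell=\log\log n,\qquad N_j=n^{2\beta_*\rho^j}.$$
Let $K$ be the largest integer with $N_{K+1}\ge e^{\ell^3}$, so that $K\sim\ell/\log(1/\rho)$. Let $\tau_0=1/n$, and let $\tau_{j+1}$ be the smallest multiple of $\tau_j$ that is at least $N_j^{-1/(2\beta+1)}$. Set $s_j=3(\tau_1+\dots+\tau_j)$ and
$$\mathcal P=\operatorname{span}\{u^iz^l: i<r,\ l<J\},\qquad \mathcal Q=\operatorname{span}\{u^iz^l: i<r,\ l\le J\}.$$

We build pseudo-observations $Y^{(j)}_s$ of $\partial_x^ja(s,X_s)$, indexed by $s\in\tau_j\mathbb Z\cap[s_j,1-\tau_j]$. Each uses the data up to time $s+\tau_j$. We start from
$$Y_s^{(0)}=n(X_{s+1/n}-X_s)^2.$$
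Given $Y=Y^{(j)}$, write $\Delta=\tau_j$, $\tau=\tau_{j+1}$ and $m=\tau/\Delta$. For a sampling time $S\in[s_{j+1},1]$, put
$$u_s=(s-S)/\tau,\qquad z_s=(X_s-X_S)/\sqrt\tau .$$

*Fit on the past.* Let $\hat P^{(j)}_S\in\mathcal P$ minimize $\sum(Y_s-P(u_s,z_s))^2$. The sum runs over the last $m$ points $s\in\Delta\mathbb Z$ with $s+\Delta\le S$.

*Correction on the future.* Let $\hat v$ be $\tau^{-1}$ times the sum of the squared increments of $\mathbf X$ over $[S-\tau,S]$, truncated to $[L^{-1},L]$. For $v>0$, define $\omega_v\in\mathcal Q$ by
$$\frac1m\sum_{i=0}^{m-1}E\big[(\omega_vQ)(i/m,\sqrt v\,W_{i/m})\big]=\partial_zQ(0,0)\quad\text{for all }Q\in\mathcal Q. \tag{2}$$
By symmetry, $\omega_v$ is odd in $z$. The matrix of (2) has a positive definite limit as $m\to\infty$, so the coefficients of $\omega_v$ are bounded uniformly in large $m$ and $v\in[L^{-1},L]$. For $S\in\tau\mathbb Z\cap[s_{j+1},1-\tau]$, set
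$$Y_S^{(j+1)}=\frac1{\sqrt\tau}\Big\{\partial_z\hat P^{(j)}_S(0,0)+\frac1m\sum_{s\in\Delta\mathbb Z\cap[S,S+\tau)}\omega_{\hat v}(u_s,z_s)\big(Y_s-\hat P^{(j)}_S(u_s,z_s)\big)\Big\}. \tag{3}$$

*Continuation.* Given $t\in(0,1]$, let $t_n=\lfloor nt\rfloor/n$, $y=X_{t_n}$ and $\hat D_j=\hat P_{t_n}^{(j)}(0,0)$. Let $\hat c_j$ be the coefficient of $w^j$ in $\sum_{i\le K}\hat D_i(\varphi_y^{-1}(w)-y)^i/i!$. The estimator is
$$T_n(t,x)=\sum_{j=0}^K\hat c_j\,\varphi_y(x)^j. \tag{4}$$
Re-expansion in a conformal variable is a classical device; see Costin and Dunne (2022).

### 1.3. Main results

Fix $t\in(0,1]$ and $x\in\mathbb R$. The rate is governed by the random exponent
$$\kappa_\beta=\frac{G(x,X_t)}{\log(1+1/(2\beta))}.$$

**Theorem 1.** *Let $0<\beta<r-1/2$. For every $\eta>0$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal S(\beta)}P\big(|T_n(t,x)-a(t,x)|>(\log n)^{-\kappa_\beta+\eta}\big)=0.$$

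The exponent cannot be improved on either of the two subclasses.

**Theorem 2.** *Let $0<\beta<r-1/2$, and let $\Sigma$ be $\mathcal D(\beta)$ or $\mathcal R(\beta+1/2)$. For every $\eta>0$,*
$$\lim_{n\to\infty}\ \inf_T\ \sup_{\Sigma}P\big(|T-a(t,x)|>(\log n)^{-\kappa_\beta-\eta}\big)=1,$$
*where $T$ ranges over all measurable functions of $\mathbf X$. This remains true if $b=0$ is known.*

**Remark.** (1) Local time plays no role. The level $x$ need never be visited, and visits to $x$ before or after $t$ do not change the exponent.

(2) A surface with feedback and smoothness $\beta+1/2$ has the same exponent as a deterministic surface with smoothness $\beta$. Section 3.2 treats rougher feedback.

(3) The proof of Theorem 1 only uses that $a^{\rm d}$ is $\mathcal F_0$-measurable. It therefore covers random surfaces in $\mathcal H(\beta)$ that are independent of $W$, however small $\beta$ is.

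(4) We do not identify the factor $(\log n)^{o(1)}$. The rates are slow, and the theorems describe the information in a path rather than a practical procedure.

### 1.4. Adaptive estimation

The estimator (4) depends on $\beta$. This dependence can be removed, with $r$, $L$ and $\Omega$ still regarded as known.

**Theorem 3.** *There is an estimator $T_n^*$ of $a(t,x)$, not depending on $\beta$, that satisfies the conclusion of Theorem 1 for every $\beta\in(0,r-1/2)$ and every $\eta>0$.*

In particular, $T_n^*$ attains the optimal exponent without knowing whether feedback is present.

## 2. Proofs

Since $b/\sqrt a$ is bounded, Girsanov's theorem removes the drift, with a density that is uniformly bounded in $L^2$. The change of measure preserves all our classes and uniform convergence in probability. We therefore take $b=0$ from now on.

We write $\|\cdot\|_p$ for the norm of $L^p(P)$. For a random polynomial or matrix, it is applied to the Euclidean norm of the coefficients. The approximation results we use are stated in the Appendix.

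### 2.1. Proof of Theorem 1

In this section the constants $C$ do not depend on $n$, $j$, $p$, $A$ or the model in $\mathcal S(\beta)$.

#### 2.1.1. Preliminary lemmas

**Lemma 1.** *Let $c_0=1/(2L^2)$. For $h>0$ and any $\mathcal F_s$-measurable $\zeta\in\mathbb C$,*
$$E\big[\,|(X_{s+h}-\zeta)/\sqrt h\,|^{-c_0}\mid\mathcal F_s\big]\le C.$$

**Proof.** We may take $\zeta$ real. The standard barrier $f(v,y)=v^{-c_0}e^{-y^2/(2Lv)}$ satisfies
$$\tfrac12a\,\partial_y^2f-\partial_vf=f\Big\{\frac{c_0-a/(2L)}v+\frac{y^2(a/L-1)}{2Lv^2}\Big\}\le0 .$$
So $f(\varepsilon^2h+s+h-u,\,X_u-\zeta)$ is a supermartingale for $u\in[s,s+h]$. This gives $P(|X_{s+h}-\zeta|\le\varepsilon\sqrt h\mid\mathcal F_s)\le2\varepsilon^{2c_0}$, and we integrate in $\varepsilon$. □

Lemma 1 and the tightness of $X_t$ have the following consequence, uniformly over all models.

($*$) *Both $G(x,X_t)$ and $1/G(x,X_t)$ are bounded in probability. If $y_n-X_t\to0$ in probability, then $G(x,y_n)-G(x,X_t)\to0$ in probability.*

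Fix $j\le K$, use the notation of Section 1.2, and put $F=\partial_x^ja$ and $N=N_j$. The definitions give $m\ge e^{c\ell^3}$ for some $c>0$, $s_{K+1}\to0$, and
$$N^{-1/2}\le\tau^{\beta+1/2},\qquad \tau^\beta\le2^\beta N_{j+1}^{-1/2}. \tag{5}$$
We only use moments of order $p\le C4^K$. Hence $m/p\to\infty$ uniformly.

**Lemma 2.** *Let $\mathbf v(u,z)$ be the vector of monomials spanning $\mathcal P$. Let $\Gamma=m^{-1}\sum(\mathbf v\mathbf v^{\top})(u_s,z_s)$, summed over the points of the fit. Then $\|\Gamma^{-1}\|_p\le Cp^C$.*

**Proof.** Let $d=rJ$. We have $|\Gamma^{-1}|\le C(\operatorname{tr}\Gamma)^{d-1}/\det\Gamma$ and $\|\operatorname{tr}\Gamma\|_p\le Cp^C$. It suffices to bound $\|1/\det\Gamma\|_p$. A translation of $z$ acts on $\mathcal P$ with determinant one, so for this purpose we may replace $z_s$ by $X_s/\sqrt\tau$.

Put $\nu=\lceil2pJ/c_0\rceil$ and $w=\lfloor m/(d\nu)\rfloor\ge m/(2d\nu)$. Number the points $0,\dots,m-1$. For $0\le o<w$ and $0\le g<\nu$, let $V_{o,g}$ be the $d\times d$ matrix whose rows are the vectors $\mathbf v$ at the points $o+w(gd+l)$, $0\le l<d$. Minkowski's determinant inequality and the arithmetic–geometric mean inequality give
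$$(\det\Gamma)^{1/d}\ge\frac1m\sum_{o,g}|\det V_{o,g}|^{2/d}\ge\frac1{2dw}\sum_o\prod_g|\det V_{o,g}|^{2/(d\nu)}.$$
Set $c=2p/\nu\le c_0/J$. By convexity,
$$(\det\Gamma)^{-p}\le(2d)^{dp}\,\frac1w\sum_o\prod_g|\det V_{o,g}|^{-c}. \tag{6}$$

For fixed $o$, successive points are at least $\tau/(2d\nu)$ apart in time. The determinant $\det V_{o,g}$ is a nonzero polynomial in its $d$ variables $z$, of degree less than $J$ in each. By Laplace expansion, each nonzero coefficient is, up to sign, a product of $J$ Vandermonde determinants in the $u$'s. Its modulus is therefore at least $(C\nu)^{-C}$.

Regard the determinant as a polynomial in the latest variable, and factor it over $\mathbb C$. Condition on the $\sigma$-field at a time $w\Delta$ earlier. Lemma 1 and Hölder's inequality bound the conditional moment of order $-c$ by $(C\nu^{J/2})^c$ times the modulus of the leading coefficient to the power $-c$. Repeat this with the leading coefficient and the preceding variable. After $d$ steps, the conditional mean of $|\det V_{o,g}|^{-c}$ given the earlier groups is at most $(C\nu^C)^c$. Each product in (6) thus has mean at most $(C\nu^C)^{2p}$. □

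By Cauchy's formula, a number $A_0=e^{CK^2}$ bounds the $x$-derivatives of $a^{\rm d}$ and $a^{\rm f}$ of order at most $K+J+1$ on $\mathbb R$, together with their time seminorms. Write
$$Y_s=F(s,X_s)+B_s+\varepsilon_s,\qquad \varepsilon_s=Y_s-E[Y_s\mid\mathcal F_s].$$
The $\varepsilon_s$ are martingale differences along $\Delta\mathbb Z$. For $A\ge A_0$, we say that $\mathrm H_j(A,p)$ holds if, for all $s$,
$$\|B_s\|_p\le AN_j^{-1/2},\qquad \|\varepsilon_s\|_p\le A(N_j\tau_j)^{-1/2}.$$

Let $\pi_i(u)$ interpolate $\partial_x^iF(S+\tau u,X_S)/i!$ at $r$ equidistant nodes from $-1$ to $0$. It is $\mathcal F_S$-measurable, with coefficients bounded by $CA$. For $u\in[-2,1]$ with $S+\tau u\le1$, Taylor's formula and Whitney's inequality give
$$F(S+\tau u,X_S+\sqrt\tau z)=\sum_{i=0}^J\tau^{i/2}\pi_i(u)z^i+e(u)+O\big(A\tau^{\beta+1/2}(1+|z|)^{J+1}\big). \tag{7}$$
Here $e(u)$ is the interpolation error of $\partial_x^ja^{\rm d}(S+\tau u,X_S)$. Thus $|e|\le CA\tau^\beta$, and $e(u)$ is $\mathcal F_S$-measurable even for $u>0$. The interpolation error of the feedback part goes into the remainder.

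Let $P_S\in\mathcal P$ be the sum of the terms $i<J$ in (7). Below, $U\lesssim V$ means $U\le Cp^CA\,V$.

**Lemma 3.** *Under $\mathrm H_j(A,4p)$, we have $\|\hat P^{(j)}_S-P_S\|_{2p}\lesssim\tau^\beta$.*

**Proof.** The coefficient vector of the difference is
$$\Gamma^{-1}\frac1m\sum\mathbf v(u_s,z_s)\big(Y_s-P_S(u_s,z_s)\big).$$
By (5), (7) and $J\ge2\beta$, we have $\|Y_s-P_S(u_s,z_s)-\varepsilon_s\|_{4p}\lesssim\tau^\beta$.

For the noise, let $s'$ be the first point of the fit. Write $z_s=\tilde z_s-\tilde z_S$ with $\tilde z_s=(X_s-X_{s'})/\sqrt\tau$, and expand the powers. This leaves powers of $\tilde z_S$ multiplied by the martingale sums $m^{-1}\sum u_s^i\tilde z_s^l\varepsilon_s$. By Burkholder's inequality, these sums have $L^{3p}$ norm $\lesssim(N\tau)^{-1/2}\le\tau^\beta$. Lemma 2 and Hölder's inequality conclude. □

The slope of the fit estimates $\partial_xF$ only to within $\tau^{\beta-1/2}$. The correction (3) gains a factor $\sqrt\tau$ in the conditional bias.

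**Lemma 4.** *$\mathrm H_j(A,4p)$ implies $\mathrm H_{j+1}(Cp^CA,p)$.*

**Proof.** Let $Q=\sum_{i\le J}\tau^{i/2}\pi_i(u)z^i-\hat P^{(j)}_S$ and $Q_1(u,z)=Q(u,z)-Q(u,0)$. Both are $\mathcal F_S$-measurable elements of $\mathcal Q$. Lemma 3 gives $\|Q\|_{2p}\lesssim\tau^\beta$. Moreover
$$\|Q_1\|_{2p}\lesssim\tau^{\beta\vee1/2}, \tag{8}$$
because for $\beta\le1/2$ we have $J=1$ and $Q_1=\sqrt\tau\,\pi_1(u)z$. By (5) and (7), the residual in (3) equals
$$Q_1(u_s,z_s)+\{Q(u_s,0)+e(u_s)\}+\varepsilon_s+B'_s,\qquad \|B_s'\|_{2p}\lesssim\tau^{\beta+1/2}. \tag{9}$$

(a) The weight $\omega_{\hat v}(u_s,z_s)$ is $\mathcal F_s$-measurable. The noise term of the average in (3) is therefore a martingale sum, centred given $\mathcal F_S$, with $L^p$ norm $\lesssim(N\tau)^{-1/2}\le\tau^\beta$. The other terms of the average also have $L^p$ norm $\lesssim\tau^\beta$. Hence
$$\|Y_S^{(j+1)}-E[Y_S^{(j+1)}\mid\mathcal F_S]\|_p\lesssim\tau^{\beta-1/2}.$$

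(b) Let $a^\flat(s)$ be $a^{\rm d}(s,X_S)+a^{\rm f}(S,X_S)$, truncated to $[L^{-1},L]$. It is $\mathcal F_S$-measurable. On $[S,S+\tau]$, Marchaud's inequality gives
$$|a(s,X_s)-a^\flat(s)|\le C(|X_s-X_S|+\sqrt\tau),\qquad |a^\flat(s)-a(S,X_S)|\le C\tau^{\beta_*}.$$
Given $\mathcal F_S$, the variable $z_s^\flat=\tau^{-1/2}\int_S^s\sqrt{a^\flat}\,dW$ is centred Gaussian and lies within $C\sqrt\tau$ of $z_s$ in $L^2$. Since $\omega_{\hat v}$ is an odd polynomial in $z$,
$$|E[\omega_{\hat v}(u_s,z_s)\mid\mathcal F_S]|\le C\sqrt\tau .$$
The term in braces in (9) is $\mathcal F_S$-measurable. Its contribution to the conditional mean of the average therefore has $L^p$ norm $\lesssim\tau^{\beta+1/2}$.

(c) Gaussian moments are polynomials in the variance. Replacing $z_s$ by $z_s^\flat$, and then the variance of $z_s^\flat$ by $\hat vu_s$, we get from (2)
$$\Big|\frac1m\sum_sE[(\omega_{\hat v}Q_1)(u_s,z_s)\mid\mathcal F_S]-\partial_zQ_1(0,0)\Big|\le C|Q_1|\big(\tau^{\beta_*}+|\hat v-a(S,X_S)|\big).$$
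Burkholder's inequality and $n\ge N$ give
$$\|\hat v-a(S,X_S)\|_{2p}\le Cp^C\big(\tau^{\beta_*}+(n\tau)^{-1/2}\big)\le Cp^C\tau^{\beta_*}.$$
By (8), the error in this step has $L^p$ norm $\lesssim\tau^{\beta+1/2}$.

Finally, $\partial_z\hat P^{(j)}_S(0,0)+\partial_zQ_1(0,0)=\sqrt\tau\,\partial_xF(S,X_S)$. It follows that
$$\|E[Y_S^{(j+1)}\mid\mathcal F_S]-\partial_xF(S,X_S)\|_p\lesssim\tau^\beta.$$
With (a) and (5), this proves the lemma. □

#### 2.1.2. Completion of the proof

Let $p_j=4^{K+1-j}$. At level $0$ we have $|B_s|\le Cn^{-\beta_*}$ and $\|\varepsilon_s\|_p\le Cp$, so $\mathrm H_0(A_0,p_0)$ holds. Each use of Lemma 4 multiplies $A$ by at most $e^{CK}$. Hence $\mathrm H_j(e^{CK^2},p_j)$ holds for all $j\le K$. Since $P_S(0,0)=F(S,X_S)$, Lemma 3 and (5) give
$$E|\hat D_j-\partial_x^ja(t_n,X_{t_n})|\le e^{CK^2}N_{K+1}^{-1/2}\le e^{-\ell^3/3},\qquad j\le K. \tag{10}$$

With $y=X_{t_n}$, expand $a(t_n,\varphi_y^{-1}(w))=\sum c_jw^j$ on the unit disc. Then $|c_j|\le2L$. When $y$ lies in a fixed compact set, Cauchy's formula on $|w|=1/2$ gives
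$$\sum_{j\le K}|\hat c_j-c_j|\le C^K\sum_{j\le K}|\hat D_j-\partial_x^ja(t_n,y)|.$$
Also $|a(t,x)-a(t_n,x)|\le Cn^{-\beta_*}$. Therefore, uniformly over $\mathcal S(\beta)$,
$$|T_n(t,x)-a(t,x)|\le\frac{2L\,e^{-(K+1)G(x,y)}}{1-e^{-G(x,y)}}+O_P(e^{-\ell^3/4}).$$
The last term is smaller than every power of $1/\log n$. Theorem 1 follows from ($*$) and $K\sim\ell/\log(1/\rho)$. □

### 2.2. Proof of Theorem 2

We build a perturbation that follows the observed path and almost vanishes on it. We then show that the posterior distribution is spread out in this direction.

#### 2.2.1. A perturbation hidden from a given path

**Lemma 5.** *Let $0<\gamma<1/2<\alpha<r$ and $\varrho=1-\gamma/\alpha$. Let $k$ be a sufficiently large integer and $H=k^{-3/\gamma}$. Suppose that $U:\mathbb R\to\mathbb R$ satisfies $|U|\le k^{-2}$ and $|U_s-U_{s'}|\le|s-s'|^\gamma$. Then there is a polynomial $\delta(s,w)=\sum_{j=0}^k\delta_j(s)w^j$, with smooth coefficients supported in $[t-H,t+2H]$, such that:*

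(i) *$\delta_j(s)$ is a measurable function of $(U_{s'})_{s'\le s}$;*

(ii) *$|\delta_j|\le1$ and $|\Delta_h^r\delta_j|\le C_1h^\alpha$ for all $h>0$, with $C_1$ independent of $k$ and $U$;*

(iii) *$|\delta(t,w)|\ge H^\alpha|w|^k/2$ if $|w|\ge3/\sqrt k$;*

(iv) *$|\delta(s,w)|\le2\exp(-\alpha\varrho^{-(k-1)})+2|w-U_s|^2$ if $|w-U_s|\le1/2$.*

**Proof.** (a) *Scales.* Put $\lambda_k=H$ and define $\lambda_j$ downwards by
$$\lambda_j^{\alpha-\gamma}=k^2\lambda_{j+1}^\alpha .$$
With $\Lambda=k^{2/\gamma}$, this reads $\Lambda\lambda_j=(\Lambda\lambda_{j+1})^{1/\varrho}$, and $\Lambda H=k^{-1/\gamma}$. For large $k$ we get $\lambda_j\le\lambda_{j+1}/2$ and $\lambda_1\le\exp(-\varrho^{-(k-1)})$.

For $h\le H$ we have $k^2h^\gamma\le1$ and $k^2h^\gamma\lambda_{l+1}^\alpha=h^\gamma\lambda_l^{\alpha-\gamma}$. Hence $k^2h^\gamma(h\vee\lambda_{l+1})^\alpha\le(h\vee\lambda_l)^\alpha$. By iteration,
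$$(k^2h^\gamma)^d\lambda_{j+d}^\alpha\le h^\alpha\qquad(\lambda_j\le h\le H,\ 1\le d\le k-j). \tag{11}$$

(b) *Construction.* Take a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le1=\chi(0)$. Take a smooth $\vartheta$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Write $\vartheta_j=\lambda_j^{-1}\vartheta(\cdot/\lambda_j)$. Set $\delta_k(s)=H^\alpha\chi((s-t)/H)$ and, for $j=k-1,\dots,0$,
$$g_j(s,w)=\sum_{d=1}^{k-j}\binom{j+d}{j}\delta_{j+d}(s)w^d,\qquad \delta_j(s)=-\int\vartheta_j(s-s')\,g_j(s',U_{s'})\,ds'.$$
This gives (i) and the support property.

Since $\binom{j+d}j\le k^d$ and $|U|\le k^{-2}$, downward induction gives $|\delta_j|\le k^{-(k-j)/2}H^\alpha$ for large $k$. As $\delta_k(t)=H^\alpha$, assertion (iii) follows by summing a geometric series.

(c) *Smoothness and size on the path.* Let $E_j(s)=\partial_w^j\delta(s,U_s)/j!$, so that $E_j(s)=\delta_j(s)+g_j(s,U_s)$ for $j<k$. Choose $C_1\ge2^r$ such that (ii) holds for $\delta_k$. We prove by downward induction that (ii) holds and that $|E_j|\le\lambda_j^\alpha$. Both are true for $j=k$.

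Assume them for all indices above $j$. Taylor's formula in $w$ gives
$$R_j(s',w):=g_j(s',w)-g_j(s',U_{s'})=\sum_{d\ge1}\binom{j+d}jE_{j+d}(s')(w-U_{s'})^d .$$
Fix $s$ and freeze $w=U_s$. The induction hypothesis and (11) yield
$$|\Delta_h^rg_j(\cdot,w)|\le Ch^\alpha/k\quad\text{for all }h>0, \tag{12}$$
$$|R_j(s',w)|\le Ch^\alpha/k\quad\text{if }\lambda_j\le h\le H\text{ and }|s'-s|\le(r+1)h. \tag{13}$$
Moreover
$$\delta_j=-\vartheta_j*g_j(\cdot,w)+\vartheta_j*R_j(\cdot,w). \tag{14}$$
Convolution with $\vartheta_j$ reproduces polynomials of degree less than $r$. Whitney's inequality, (12), and (13) with $h=\lambda_j$ therefore give
$$|E_j(s)|\le|g_j(s,w)-(\vartheta_j*g_j(\cdot,w))(s)|+|(\vartheta_j*R_j(\cdot,w))(s)|\le C\lambda_j^\alpha/k .$$

Now apply $\Delta_h^r$ to (14) at $s$. The first term is at most $Ch^\alpha/k$ by (12). If $\lambda_j\le h\le H$, so is the second, by (13). If $h<\lambda_j$, we differentiate the kernel $r$ times and bound the second term by $C(h/\lambda_j)^r\lambda_j^\alpha/k\le Ch^\alpha/k$. If $h>H$, then $|\Delta_h^r\delta_j|\le2^rH^\alpha\le C_1h^\alpha$ directly. The constants do not depend on $j$ or $k$, so the induction closes for large $k$.

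Assertion (iv) follows from $\delta(s,w)=\sum_jE_j(s)(w-U_s)^j$. □

#### 2.2.2. A Bayesian inequality

Consider surfaces
$$a_\xi(s,z)=1+\sum_{\mu=1}^D\xi_\mu f_\mu(s,z;\mathbf X),\qquad \xi\in[-1,1]^D.$$
Assume that for $s\le(i+1)/n$ the functions $f_\mu(s,\cdot)$ depend on $\mathbf X$ only through $X_0,\dots,X_{i/n}$. Assume also that $a_\xi$ is Hölder continuous, with $|a_\xi-1|\le1/2$ and $|\partial_xa_\xi|\le\epsilon_n$. Then (1) can be solved one sampling interval at a time.

Give the $\xi_\mu$ independent priors with density proportional to $\cos^4(\pi\xi_\mu/2)$, and let $\mathbb P$ be the joint law of $\xi$ and the diffusion. Let $\mathbb Q$ be the law of $(\xi,\mathbf X)$ when the transitions are replaced by $\mathcal N(X_{i/n},v_i/n)$, where
$$v_i=n\int_{i/n}^{(i+1)/n}a_\xi(s,X_{i/n})\,ds.$$

The next lemma is a special case of the entropy method of Bogachev et al. (2016). We give a direct proof.

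**Lemma 6.** *The laws of $(\xi,\mathbf X)$ under $\mathbb P$ and $\mathbb Q$ are within $C\epsilon_n$ in total variation.*

**Proof.** Consider one transition, on $[0,1/n]$ and starting from $y_0$, and write $a=a_\xi$. Let $p_s$ be the Gaussian density with mean $y_0$ and variance $V_s=\int_0^sa(u,y_0)\,du$.

For $g\in C_c^\infty$, put $\Phi(s,y)=\log E_{s,y}e^{g(X_{1/n})}$. By Schauder theory (Krylov, 1996, Chapter 9), $\Phi$ is $C^{1,2}$ with bounded derivatives, and $\partial_s\Phi=-\frac12a(\Phi''+\Phi'^2)$. Set
$$M=\frac{\partial_y\{(a(s,y)-a(s,y_0))p_s(y)\}}{p_s(y)},\qquad\text{so that}\quad |M|\le\epsilon_n\Big(1+\frac{(y-y_0)^2}{V_s}\Big).$$
Integration by parts gives
$$\frac d{ds}\int\Phi\,p_s=\frac12\int(\Phi'M-a\Phi'^2)\,p_s\le\int\frac{M^2}{8a}\,p_s\le C\epsilon_n^2 .$$
Thus $\int g\,p_{1/n}-\log E_{0,y_0}e^{g(X_{1/n})}\le C\epsilon_n^2/n$. By the variational formula for entropy, the Gaussian transition has relative entropy at most $C\epsilon_n^2/n$ with respect to the true one. The chain rule and Pinsker's inequality finish the proof. □

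We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), in a direction that depends on the data. For $h=h(\mathbf X)\in\mathbb R^D$, let $\partial_h=\sum_\mu h_\mu\,\partial/\partial\xi_\mu$, with $\mathbf X$ held fixed.

**Lemma 7.** *Suppose that $|h_\mu|\le\bar h_\mu$ for constants $\bar h_\mu$, and that $|\partial_hv_i|\le n^{-1/2}$ for all $i$. Then, for every estimator $T$ and every $\varepsilon>0$,*
$$\mathbb Q\big(|T-a_\xi(t,x)|<\varepsilon\,|\partial_ha_\xi(t,x)|\big)\le C\varepsilon\Big(1+\sum_\mu\bar h_\mu^2\Big)^{1/2}.$$

**Proof.** The joint density $q(\xi,\mathbf X)$ is $C^2$ and compactly supported in $\xi$, so $\int\partial_h^2q\,d\xi=0$. Each $v_i$ is affine in $\xi$ and at least $1/2$. Therefore
$$E_{\mathbb Q}(\partial_h\log q)^2=-E_{\mathbb Q}\,\partial_h^2\log q\le\sum_\mu\bar h_\mu^2\,E\frac{\pi^2}{\cos^2(\pi\xi_\mu/2)}+8\sum_iE_{\mathbb Q}(X_{(i+1)/n}-X_{i/n})^2 .$$
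The right-hand side is at most $C(1+\sum\bar h_\mu^2)$.

The slope $\partial_ha_\xi(t,x)$ does not depend on $\xi$. Where it is nonzero, let $Z$ be $(a_\xi(t,x)-T)/\partial_ha_\xi(t,x)$, truncated to $[-\varepsilon,\varepsilon]$. Elsewhere let $Z=0$. Then $\partial_hZ$ is almost everywhere the indicator of the event in the statement. Since $E_{\mathbb Q}\partial_hZ=-E_{\mathbb Q}[Z\,\partial_h\log q]$, the Cauchy–Schwarz inequality concludes. □

#### 2.2.3. Completion of the proof

Take $\gamma\in(1/4,1/2)$. For $\Sigma=\mathcal R(\beta+1/2)$, let $\alpha=\beta+1/2$. For $\Sigma=\mathcal D(\beta)$, take $\alpha\in(\beta+1/2,r)$. In both cases put
$$k=1+\lceil\ell/\log(1/\varrho)\rceil,\qquad \mathcal Y=k^{-3}\mathbb Z\cap[-k,k].$$

(a) *The direction.* Let $\bar X$ be the piecewise linear path with $\bar X_{(i+1)/n}=X_{i/n}$, extended by constants. If $|\bar X_{t-H}|>k$, set $y=0$ and $U=0$. Otherwise let $y\in\mathcal Y$ be a nearest point to $\bar X_{t-H}$. Let $t'$ be the largest time in $[t-H,t+3H]$ such that $\varphi_y(\bar X)$ has $\gamma$-Hölder constant at most one on $[t-H,t']$. Let $U$ equal $\varphi_y(\bar X)$ on that interval, extended by constants.

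Then $|U|\le Ck^{-3}$, and Lemma 5 provides $\delta$. For $s\le(i+1)/n$, the function $\delta(s,\varphi_y(\cdot))$ depends only on $X_0,\dots,X_{i/n}$.

Let $\mathcal G$ be the event that $|\bar X_{t-H}|\le k$ and $t'=t+3H$. The Hölder seminorm of $X$ of any order in $(\gamma,1/2)$ is uniformly tight, and $H\to0$. Hence $P(\mathcal G)\to1$ and $y-X_t\to0$ in probability, uniformly over all models. On $\mathcal G$, Lemma 5(iv) gives
$$|\delta(s,\varphi_y(X_{i/n}))|\le2n^{-\alpha}+2n^{-2\gamma}\le4n^{-1/2},\qquad s\in[i/n,(i+1)/n]. \tag{15}$$

(b) *The prior with feedback.* Take $D=1$,
$$a_\xi(s,z)=1+\xi\,k^{-6}\delta(s,\varphi_y(z)),\qquad h=1_{\mathcal G}.$$
By Lemma 5(i) and (ii), these models belong to $\mathcal R(\beta+1/2)$ for large $n$.

(c) *The deterministic prior.* Let $e_\mu$ run through the wavelets of Appendix A.2 whose support meets $[0,1]$ and whose scale $\lambda_\mu$ is at least $1/n$. Take
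$$a_\xi(s,z)=1+k^{-6}\sum_{y'\in\mathcal Y}\sum_{j=0}^k\sum_\mu\xi_{y',j,\mu}\,\lambda_\mu^\beta\,e_\mu(s)\,\varphi_{y'}(z)^j .$$
There are at most $Ck^5$ pairs $(y',j)$. By Appendix A.2, the supremum and the time seminorm of $a_\xi-1$ are $O(1/k)$. These models belong to $\mathcal D(\beta)$ for large $n$.

The wavelet coefficients $c_{j,\mu}$ of $\delta_j$ satisfy $|c_{j,\mu}|\le C\lambda_\mu^\alpha$. Define
$$h_{y',j,\mu}=1_{\mathcal G}\,1_{\{y'=y\}}\,\lambda_\mu^{-\beta}c_{j,\mu}.$$
We may take $\bar h_{y',j,\mu}=C\lambda_\mu^{\alpha-\beta}$. There are $O(1/\lambda)$ wavelets of scale $\lambda$, and $\alpha-\beta>1/2$. Hence $\sum\bar h^2\le Ck^5$. Dropping the scales below $1/n$ changes each $\delta_j$ by $O(n^{-\alpha})$ on $[0,1]$.

(d) *Conclusion.* In both cases $\epsilon_n=O(1/k)$, $h=0$ outside $\mathcal G$, and on $\mathcal G$
$$\partial_ha_\xi(s,z)=k^{-6}\{\delta(s,\varphi_y(z))+O(kn^{-1/2})\}.$$
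By (15), Lemma 7 applies for large $n$. Use it with $\varepsilon=k^{-3}$, together with Lemma 6, Lemma 5(iii) and ($*$). Uniformly in $T$, with $\mathbb P$-probability tending to one,
$$|T-a_\xi(t,x)|\ge\tfrac14k^{-9}H^\alpha e^{-kG(x,y)}=(\log n)^{-G(x,X_t)/\log(1/\varrho)+o_P(1)}. \tag{16}$$

Given $\varepsilon'>0$, choose $\Theta$ such that $P(G(x,X_t)>\Theta)\le\varepsilon'$ in every model. As $\gamma\uparrow1/2$ and $\alpha\downarrow\beta+1/2$, we have $\varrho\downarrow\rho$. We can therefore arrange that
$$\Theta\Big(\frac1{\log(1/\varrho)}-\frac1{\log(1/\rho)}\Big)\le\frac\eta2 .$$
By (16), the event in Theorem 2 then has $\mathbb P$-probability at least $1-\varepsilon'-o(1)$. A supremum over $\Sigma$ is at least the prior average, and $\varepsilon'$ is arbitrary. □

### 2.3. Proof of Theorem 3

We use the method of Lepski (1990). Let $\mathcal B_m=m^{-1}\mathbb Z\cap(0,r-1/2)$. Let $\hat\kappa_\beta$ be $\kappa_\beta$ with $X_{t_n}$ in place of $X_t$. For $\beta\in\mathcal B_m$, let $I_\beta$ be the closed interval centred at the estimator (4) built with $\beta$, with radius $(\log n)^{-\hat\kappa_\beta+1/m}$.

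By Theorem 1 and ($*$), we can let $m=m_n\to\infty$ so slowly that
$$\sup_{\mathcal S(\beta)}P(a(t,x)\notin I_\beta)\le m^{-2}\quad\text{for all }\beta\in\mathcal B_m .$$
Let $\hat\beta$ be the largest point of $\mathcal B_m$ such that $\bigcap_{\beta'\le\hat\beta}I_{\beta'}$ is nonempty. Let $T_n^*$ be the midpoint of this intersection.

Consider a model in $\mathcal S(\beta)$, and let $\beta_m$ be the largest grid point not exceeding $\beta$. The classes are nested. So, with probability at least $1-r/m$, every $I_{\beta'}$ with $\beta'\le\beta_m$ contains $a(t,x)$. On this event $\hat\beta\ge\beta_m$, and
$$|T_n^*-a(t,x)|\le2(\log n)^{-\hat\kappa_{\beta_m}+1/m}.$$
By ($*$), $\hat\kappa_{\beta_m}-\kappa_\beta\to0$ in probability, uniformly. □

## 3. Extension to rougher surfaces

### 3.1. No regularity in time

Let $(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. Let $\mathcal K$ be the set of smooth functions on $\mathbb R$ with $|f^{(k)}|\le LM_k$ for all $k$. Let $\mathcal C(M)$ be the class of models (1), under Assumption A, in which $a$ is a deterministic Borel function with $a(t,\cdot)\in\mathcal K$ for every $t$.

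**Theorem 4.** (a) *Suppose that $\sum_kM_k/M_{k+1}=\infty$. Then there are estimators $\hat a_n$ such that, for every compact $D\subset\mathbb R$,*
$$\sup_{t\le1,\ x\in D}\Big|\int_0^t(\hat a_n-a)(s,x)\,ds\Big|\to0$$
*in probability, uniformly over $\mathcal C(M)$. In each model of $\mathcal C(M)$, moreover, $\int_0^1\sup_{x\in D}|\hat a_n-a|(s,x)\,ds\to0$ in probability.*

(b) *Suppose that $\sum_kM_k/M_{k+1}<\infty$. Then there are a level $x$ and two models in $\mathcal C(M)$ such that no estimator of $\int_0^1a(s,x)\,ds$ is consistent in both.*

Part (a) applies to $M_k=k!/R^k$, and so to every surface that is holomorphic and bounded by $L$ on a strip. No single time scale works for the whole class. The proof averages over scales, using the fact that a bounded function cannot oscillate strongly on most of them.

**Proof.** Call a random quantity *estimable* if some sequence of estimators converges to it in probability, uniformly over $\mathcal C(M)$. Continuous functions of finitely many uniformly tight estimable quantities are estimable. By a diagonal argument, so are uniform limits in probability of estimable quantities. Put
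$$Z_k(t)=\int_0^t\partial_x^ka(s,X_s)\,ds.$$
Both $X_t$ and the quadratic variation $Z_0(t)$ are estimable. We first show by induction that every $Z_k(t)$ is. Assume this for $k$, and put $F=\partial_x^ka$. Constants may now depend on $k$.

*Step 1: one scale.* Let $\tau=3^{-l}$, $l\ge1$. Split each triadic interval $I\subset[0,1]$ of length $3\tau$ into its thirds $I_-,I_0,I_+$. Let $s_I$ be the left endpoint of $I_0$, let $y=X_{s_I}$, and let $\Delta X$ be the increment of $X$ over $I_0$. The quantity
$$\zeta_I=3\,\Delta X\ \frac{\int(1_{I_+}-1_{I_-})(s)F(s,X_s)\,ds}{\int_{I_0}a(s,X_s)\,ds}$$
is estimable. Define
$$d_I(z)=\frac1\tau\int(1_{I_+}-1_{I_-})(s)F(s,z)\,ds,\qquad \tilde d_I(z)=\frac1\tau\int(3\cdot1_{I_+}-1_I)(s)\,\partial_xF(s,z)\,ds,$$
and $w_I=\tau\Delta X/\int_{I_0}a(s,y)\,ds$. Given $\mathcal F_{s_I}$, the variable $w_I$ is centred, and $w_I\Delta X$ has mean $\tau+O(\tau^{3/2})$. Taylor's formula gives
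$$\zeta_I=3w_I\Big\{d_I(y)+\theta_I+\frac1\tau\int_{I_+}\partial_xF(s,y)(X_s-y)\,ds\Big\}+r_I .$$
Here $\theta_I=\tau^{-1}\int_{I_-}(F(s,y)-F(s,X_s))\,ds$ is $\mathcal F_{s_I}$-measurable, $\|\theta_I\|_2\le C\sqrt\tau$, and $E|r_I|\le C(\tau E|d_I(y)|+\tau^{3/2})$.

The main term has second moment at most $C\tau(Ed_I(y)^2+\tau)$. Its conditional mean given $\mathcal F_{s_I}$ is
$$\int_I\partial_xF(s,y)\,ds+\tau\tilde d_I(y)+O(\tau^{3/2}).$$
After conditional centring, the main terms of different intervals are orthogonal. Replacing $y$ by $X_s$ in the last integral costs $O(\tau^{3/2})$ in $L^1$. Summing over the intervals of length $3\tau$, we obtain
$$E\Big|\sum_{I\subset[0,t]}\zeta_I-Z_{k+1}(t)\Big|\le C(\eta_l+3^{-l/2}),\qquad \eta_l^2=\tau\sum_IE\big[(d_I^2+\tilde d_I^2)(X_{s_I})\big]. \tag{17}$$

*Step 2: averaging over scales.* As $I$ ranges over the triadic intervals of all lengths, the functions $1_{I_+}-1_{I_-}$ are mutually orthogonal. So are the functions $3\cdot1_{I_+}-1_I$. Bessel's inequality gives, for every $z$,
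$$\sum_l3^{-l}\sum_I\big(d_I^2+(d_I')^2+\tilde d_I^2+(\tilde d_I')^2\big)(z)\le C.$$
Now use the Sobolev bound $g(y)^2\le Ce^{|y|}\int(g^2+g'^2)(z)e^{-|z|}dz$, together with $\sup_sEe^{|X_s|}\le C$. It follows that $\sum_l\eta_l^2\le C$.

The average of the sums in (17) over $l=1,\dots,m$ is thus within $Cm^{-1/2}$ of $Z_{k+1}(t)$ in $L^1$, uniformly over the class. Hence $Z_{k+1}(t)$ is estimable.

*Step 3: continuation.* Suppose that the series diverges, and fix $\varepsilon,\Theta>0$. There are $k$ and $\varepsilon'>0$ with the following property. If the derivatives of orders $0,\dots,k$ of $f,g\in\mathcal K$ differ by at most $\varepsilon'$ at some point of $[-\Theta,\Theta]$, then $|f-g|\le\varepsilon$ on $[-\Theta,\Theta]$. Otherwise the Arzelà–Ascoli theorem would produce two different elements of $\mathcal K$ with the same Taylor series at a point, against the Denjoy–Carleman theorem.

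Partition $[0,1]$ into dyadic intervals $I$ of length $\tau$. The average $f_I=\tau^{-1}\int_Ia(s,\cdot)\,ds$ belongs to $\mathcal K$. Let $y_I$ be the first observation in $I$. Then $f_I^{(j)}(y_I)$ differs from $\tau^{-1}$ times the increment of $Z_j$ over $I$ by at most $LM_{j+1}\operatorname{osc}_IX$.

Take $\tau$ small and then $n$ large. With probability at least $1-\varepsilon$, uniformly over the class, we obtain all the $f_I^{(j)}(y_I)$, $j\le k$, to within $\varepsilon'/4$. On $I$, let $\hat a$ be the first element of a fixed countable dense subset of $\mathcal K$ that matches these estimates to within $\varepsilon'/2$, or $1$ if there is none. If also $\sup|X|\le\Theta$, then $|\hat a-f_I|\le\varepsilon$ on $I\times[-\Theta,\Theta]$ for all $I$. The time primitives of $\hat a$ and $a$ then differ by at most $\varepsilon+2L\tau$.

Let $\varepsilon,\tau\downarrow0$ and $\Theta\uparrow\infty$ slowly with $n$. This proves the first claim of (a). The second follows because the dyadic averages of $s\mapsto a(s,\cdot)$ converge in $L^1([0,1];C(D))$.

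*Step 4: necessity.* If the series converges, the Denjoy–Carleman theorem and a rescaling give a nonzero compactly supported $g$ with $|g|\le1/2$ and $1+g\in\mathcal K$. Translate $g$ so that its support avoids $x_0$, and take $x$ with $g(x)\ne0$. The driftless models $a=1$ and $a=1+g$ have the same law on the event that the path avoids the support. This event has positive probability, which proves (b). □

### 3.2. Rough feedback

By Theorem 4, deterministic surfaces need no smoothness in time. With feedback, there is a threshold at $1/2$.

**Theorem 5.** *Fix $t\in(0,1]$ and $x\in\mathbb R$.*

(a) *If $\alpha<1/2$, no estimator of $a(t,x)$ is consistent in all models of $\mathcal R(\alpha)$.*

(b) *Over $\mathcal R(1/2)$, no estimator has error uniformly $O_P((\log n)^{-\eta})$ for any $\eta>0$.*

**Proof.** (a) Let $S$ be the largest $s\le1$ such that the $\alpha$-Hölder seminorm of $W$ on $[0,s]$ is at most $\Theta$. Choose $\Theta$ with $P(S=1)>0$. Let $X=x_0+W$ up to time $S$, put
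$$a(s,z)=1+c\{\varphi_0(z)-\varphi_0(X_{s\wedge S})\},$$
and let $X$ solve (1) with $b=0$ afterwards. Since $a(s,X_s)=1$ for $s\le S$, equation (1) holds throughout. For small $c>0$, the model belongs to $\mathcal R(\alpha)$.

On $\{S=1\}$, the data coincide with those of the model $a=1$ driven by the same $W$. The two targets differ by $c\{\varphi_0(x)-\varphi_0(X_t)\}$, which is almost surely nonzero.

(b) The class $\mathcal R(1/2)$ contains $\mathcal R(\beta+1/2)$ for all small $\beta>0$. By ($*$), $\kappa_\beta\to0$ in probability as $\beta\to0$, uniformly over models. Apply Theorem 2. □

We leave open whether consistent estimation is possible at $\alpha=1/2$.

## Appendix

### A.1. Polynomial approximation

Let $f$ be continuous on an interval, with $|\Delta_h^rf|\le Ah^\alpha$ and $0<\alpha<r$. The following facts are in DeVore and Lorentz (1993, Chapters 2 and 6).

*Whitney's inequality.* On any subinterval of length $\tau$, the function $f$ is within $CA\tau^\alpha$ of a polynomial of degree less than $r$. The same bound then holds for the interpolant at $r$ equidistant nodes that span at least a third of the subinterval.

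*Marchaud's inequality.* If also $|f|\le A$ on $[0,1]$, then $|f(s)-f(s')|\le CA|s-s'|^{\alpha\wedge1/2}$ there.

### A.2. Wavelets

Take an orthonormal wavelet basis of $L^2(\mathbb R)$ that is compactly supported, of class $C^r$, and has $r$ vanishing moments (Daubechies, 1992). Let $e_\mu$ run through the integer translates of the scaling function, with $\lambda_\mu=1$, and the functions $\psi(2^l\cdot-i)$, $l\ge0$, with $\lambda_\mu=2^{-l}$.

If $f$ is continuous with $|f|\le1$ and $|\Delta_h^rf|\le h^\alpha$, then Whitney's inequality gives $f=\sum c_\mu e_\mu$ with $|c_\mu|\le C\lambda_\mu^\alpha$. The scales below $\lambda$ contribute at most $C\lambda^\alpha$ in supremum norm.

Conversely, if $|c_\mu|\le\lambda_\mu^\beta$ with $0<\beta<r$, then $f=\sum c_\mu e_\mu$ is bounded by $C$ and
$$|\Delta_h^rf|\le C\sum_l2^{-l\beta}\big(1\wedge(2^lh)^r\big)\le Ch^\beta .$$

### A.3. The Denjoy–Carleman theorem

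Let $(M_k)$ be as in Section 3.1. Consider the smooth functions on $\mathbb R$ that satisfy $|f^{(k)}|\le C^{k+1}M_k$ for some $C$ and all $k$. If $\sum M_k/M_{k+1}=\infty$, such a function vanishes identically whenever it vanishes with all its derivatives at one point. If the series converges, there is a nonzero such function with compact support (Rudin, 1987, Chapter 19).
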